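# The Price of Enforcing Lipschitz Regularization by a Penalty in Generative Adversarial Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz regularization of a GAN discriminator is usually implemented by a penalty that inspects the discriminator at a few points. We determine how accurate such an implementation can be. We consider every penalty that evaluates the discriminator and its derivatives at $B$ adaptively chosen points, does not charge 1-Lipschitz functions, and otherwise charges at most $M$ times the squared Lipschitz constant. For distributions on the unit ball of $\mathbb R^d$, the smallest worst-case factor by which such a penalty overestimates the Wasserstein distance is

$$(1+o(1))\,\big(1-(BM)^{-2/d}\big)^{-1/2}.$$

This holds when $B\ge4$, $M\ge32d^{3/2}$, and $BM$ is superpolynomial in $d$ but at most $2^{\beta d}$ for a fixed $\beta<1/2$. When $BM$ is polynomial, every such penalty loses a factor of order at least $\sqrt{d/\log d}$. The optimum is attained by a non-adaptive penalty on random balls around the samples. By contrast, penalties confined to interpolations between real and generated samples have an infinite worst-case factor for every $d\ge5$. We also characterize the pairs of distributions for which the mini-batch max gradient penalty is exactly unbiased.

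**Keywords:** Lipschitz regularization, generative adversarial nets, gradient penalty, Wasserstein distance, query complexity

## 1. Introduction

The theory of Wasserstein GANs (Arjovsky et al., 2017) and of Lipschitz regularized GANs (LGANs; Zhou et al., 2019a) assumes that the Lipschitz constant of the discriminator can be controlled. This constant is a supremum over a high-dimensional space. In practice it is replaced by a penalty computed at a few points (Gulrajani et al., 2017; Petzka et al., 2018).

Zhou, Liang, Yu and Zhang, in the manuscript cited below as ZLYZ, ask for an implementation that is both efficient and unbiased. They observe that regularizing the segments between real and generated samples suffices in principle, and that averaged penalties alter the optimal discriminator. They propose to penalize the largest gradient norm on these segments (MaxGP). They conjecture that a mini-batch typically estimates this maximum well enough, and leave room for better estimators, such as a buffer of past maximizers.

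Experiments indicate that existing penalties estimate the Wasserstein distance poorly (Mallasto et al., 2019; Stanczuk et al., 2021). For the one-sided gradient penalty, Milne and Nachman (2022) prove a strictly positive bias. These results concern particular penalties. They leave open whether a better choice of points, or a better function of the observed values, would remove the bias.

We answer this question in the worst case. For penalties that do not charge 1-Lipschitz functions, we show that the accuracy is governed by the product of the number of evaluations and the penalty weight. The lower bound allows arbitrary adaptive searches for a violation. Its hard instances are small perturbations of any sufficiently large, well-separated data set, and it extends to the LGAN objectives. An explicit penalty matches it, including the leading constant, in the range stated in the abstract.

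The optimal penalty does not use interpolations, and we show that no penalty confined to them has a finite worst-case guarantee when $d\ge5$. For MaxGP we give a necessary and sufficient condition for exactness on a given pair of distributions. Some pairs satisfy it at a finite batch size. For two Gaussians that differ by a translation, the bias can be of order $\sqrt{d/\log(Bd)}$.

All expectations below are exact and the discriminator is fully optimized. The errors therefore come from the objective itself. We do not analyze training dynamics.

Section 2 defines the model. Section 3 gives the optimal distortion, and Section 4 treats interpolation penalties. Sections 5 and 6 discuss related work and conclude. The proofs are in Appendix A.

## 2. Preliminaries

### 2.1 The Lipschitz Constant and the Wasserstein Distance

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $\kappa(f)$ for the Lipschitz constant of $f:\mathbb R^d\to\mathbb R$. For a generated distribution $P_g$ and a target distribution $P_t$, put

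$$G(f)=\mathbb E_{P_t}[f]-\mathbb E_{P_g}[f].$$

By Kantorovich–Rubinstein duality (Villani, 2008), $W_1(P_g,P_t)=\sup_{\kappa(f)\le1}G(f)$. Unless stated otherwise, both distributions are supported in $\mathbb B(0,1)$.

### 2.2 Generalized Formulation of Lipschitz Penalties

A *$B$-query procedure* receives $B$ independent samples from each distribution and may use its own randomness. It chooses at most $B$ points, each depending on everything seen so far. At each point it observes the germ of $f$, and thus its value and all existing derivatives. It then returns a real number. We assume measurability and place no limit on computation.

**Definition 1** *A $B$-query procedure $R$ is a penalty of weight $M\ge1$ if, for all samples and all values of its randomness,*

- *(P1) $R(f)\le0$ whenever $\kappa(f)\le1$;*
- *(P2) $R(f)\le M\max\{1,\kappa(f)\}^2$ for every Lipschitz $f$.*

*Its budget is $T=BM$.*

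The definition covers the one-sided gradient penalty, one-sided MaxGP, adversarial Lipschitz regularization (Terjék, 2020), and the mini-batch $c$-transform (Mallasto et al., 2019). For a fixed $f$, a buffer filled during $S$ steps multiplies the number of queries by $S$. Two-sided penalties are treated in Remark 6.

### 2.3 The Distortion

The distance that a penalty actually computes is

$$V_R(P_g,P_t)=\sup_{\kappa(f)<\infty}\big\{G(f)-\mathbb E[R(f)]\big\}.$$

Condition (P1) gives $V_R\ge W_1$. The *distortion* of $R$ is the supremum of $V_R/W_1$ over all $P_g\ne P_t$. An unbiased implementation has distortion one. If a penalty is exact on pairs of point masses, rescaling $V_R$ cannot reduce the spread of this ratio.

## 3. The Optimal Distortion of Lipschitz Penalties

For $T>1$, define

$$D_d(T)=\big(1-T^{-2/d}\big)^{-1/2}.$$

**Theorem 2** *Let $T=BM$.*

*(a) If $512d^5T\le2^{d/2}$, every $B$-query penalty of weight $M$ has distortion at least*

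$$(1-2/d)\,D_d(512d^5T).$$

*(b) If $B\ge4$, $M\ge32d^{3/2}$ and $2000d^{5/2}\le T\le2^{d/2}$, there is a non-adaptive $B$-query penalty of weight $M$ with distortion at most*

$$(1+1/d)\,D_d\big(T/(640d^{5/2})\big).$$

**Corollary 3** *Let $d\to\infty$ with $B\ge4$, $M\ge32d^{3/2}$, $\log T/\log d\to\infty$, and $T\le2^{\beta d}$ for a fixed $\beta<1/2$. Then the optimal distortion is $(1+o(1))D_d(T)$. If also $\log T=o(d)$, it is asymptotic to $\sqrt{d/(2\log T)}$.*

In this range, adaptivity does not help, and queries and weight are interchangeable. A bounded distortion requires an exponential budget. For polynomial budgets, part (a) gives a lower bound of order $\sqrt{d/\log d}$, and part (b) attains this order with $B=4$ and $M=d^3$.

The lower bound is effective at familiar sizes. For $d=3072$, $B=64$ and $M=10$, it exceeds 5.

### 3.1 Violations That Cannot Be Found

The lower bound rests on the following statement, which makes no assumption on what the procedure returns.

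**Theorem 4** *Let $d\ge3$, $0<\tau\le1/\sqrt2$ and $0<\epsilon\le1/4$. Let $c_1,\dots,c_N\in\mathbb R^d$ have mutual distances at least $4\eta>0$. Put*

$$r=\epsilon\eta,\qquad \delta=2\tau r,\qquad h=(1-\epsilon)r,\qquad q=\big(1-(1-2\epsilon)^2\tau^2\big)^{(d-2)/2}.$$

*For every $B$-query procedure, there are points $x_i,y_i$ at distance $\eta$ from $c_i$, with $\|x_i-y_i\|=\delta$, and a function $f$ with $\kappa(f)\le2/(\epsilon\tau)$, with the following properties. Let $P_g$ and $P_t$ be uniform on the $x_i$ and the $y_i$, respectively.*

*(a) $W_1(P_g,P_t)=\delta$, while $f(x_i)=-h$ and $f(y_i)=h$. Thus $G(f)=(1-\epsilon)W_1/\tau$.*

*(b) With probability at least $1-B^2/N-Bq$, the run on $f$ is identical to the run on a 1-Lipschitz function $f_0$ that depends on the samples.*

The function has a conical pit at each $x_i$ and a conical peak at each $y_i$. The two cones overlap and are separated by a steep wall. A batch rarely contains both members of a pair. Seen from one member, the wall occupies an exponentially small fraction of the directions, and the cone reveals nothing about which ones.

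The error can also be a constant fraction of the diameter of the domain.

**Corollary 5** *If $\log(dT)\le d/64$, then for every penalty of budget $T$ there are $P_g,P_t$ with*

$$W_1=\sqrt{\frac{\log(dT)}{32d}},\qquad V_R\ge\frac3{128}-\frac4d .$$

**Remark 6** *All smooth pieces of $f_0$ have gradient norm one, and the lower bounds use (P1) only for $f_0$. They therefore also hold for the two-sided gradient penalty and two-sided MaxGP, when the gradient at a kink is taken as a limit of nearby gradients.*

*They also hold for smooth densities, up to an arbitrarily small loss. Adding independent noise of norm at most $\alpha$ to the samples can be made part of the procedure. It changes $G(f)$ by at most $2\alpha\kappa(f)$ and does not increase $W_1$.*

### 3.2 The Implication for Lipschitz Regularized GANs

An LGAN discriminator minimizes

$$\mathbb E_{P_g}[\phi(f)]+\mathbb E_{P_t}[\varphi(f)]+\frac\rho2\kappa(f)^2,\qquad\rho>0. \tag{1}$$

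For two point masses at distance $u$, the optimal value is

$$j(u)=\min_{a,b\in\mathbb R}\Big\{\phi(a)+\varphi(b)+\frac{\rho(b-a)^2}{2u^2}\Big\}.$$

We assume that this minimum is attained. It is attained for the linear, logistic, exponential and $x+\sqrt{x^2+1}$ losses of ZLYZ.

**Theorem 7** *Let $\hat\kappa$ be any $B$-query procedure that always satisfies $0\le\hat\kappa(f)\le\kappa(f)$. Assume $512d^5B\le2^{d/2}$, and put $C=(1-2/d)D_d(512d^5B)$. There are $P_g,P_t$ with $W_1=\delta>0$ such that (1) has optimal value $j(\delta)$, while replacing $\kappa(f)^2$ by $\mathbb E[\hat\kappa(f)^2]$ gives an optimal value at most $j(C\delta)$.*

The implemented objective thus treats the samples as if they were at least $C$ times farther apart. The factor does not depend on the losses or on $\rho$.

### 3.3 An Optimal Penalty

Fix $\tau\in(0,1)$ and $B\ge4$, and put $m=\lfloor B/2\rfloor-1$. Independently draw $X\sim P_g$, $Y\sim P_t$, a radius $s$ uniform on $[0,2/\tau]$, and $U_1,\dots,U_m$ uniform in $\mathbb B(0,1)$. The *ball penalty* is

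$$\begin{aligned}R_{\rm ball}(f)={}&\frac M4\max_{i\le m}\Big(\frac{f(X+sU_i)-f(X)}s-1\Big)_+ +\frac M4\max_{i\le m}\Big(\frac{f(Y)-f(Y+sU_i)}s-1\Big)_+\\&+\big(f(Y)-f(X)-\|Y-X\|\big)_+ .\end{aligned}\tag{2}$$

It uses one sample from each distribution and no derivatives. Let $p(\tau)$ be the probability that the first coordinate of $U_1$ has absolute value at least $\tau$.

**Theorem 8** *Let $0<\epsilon\le1$, and suppose that $M\min\{1,m\,p(\tau)\}\ge32/(\epsilon\tau)$. Then $R_{\rm ball}$ is a $B$-query penalty of weight $M$, and for all $P_g,P_t$ on the unit ball,*

$$W_1\le V_{R_{\rm ball}}\le\frac{1+\epsilon}\tau\,W_1 .$$

*For two point masses, $V_{R_{\rm ball}}=W_1$.*

The penalty does not need to draw a generated sample together with its transport partner. Their balls intersect, and the two samples test that intersection in separate batches. Taking $\tau=d^{-1/2}$ shows that four queries and weight $O(\sqrt d)$ already give distortion at most $2\sqrt d$.

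## 4. Penalties on Linear Interpolations

### 4.1 The Distortion Is Unbounded

Enforcing the Lipschitz condition on all interpolation segments is sufficient, as ZLYZ show. Sampling these segments has no comparable uniform guarantee.

**Theorem 9** *Let $d\ge5$. Suppose that all query points of a penalty lie on segments joining one of its generated samples to one of its real samples. Then its distortion is infinite, for every $B$ and $M$.*

### 4.2 When the Max Gradient Penalty Is Unbiased

In this subsection, $P_g\ne P_t$ need only have finite first moments. Let $\hat P$ be the law of $(1-t)X+tY$, where $X\sim P_g$, $Y\sim P_t$ and $t\sim\mathrm{Unif}[0,1]$ are independent. For a vector field $v$ and independent $\hat X_i\sim\hat P$, set

$$\|v\|_B^2=\mathbb E\max_{i\le B}\|v(\hat X_i)\|^2,\qquad \mathcal W_B=\sup\{G(f):\|\nabla f\|_B\le1\}.$$

The supremum runs over Lipschitz $C^1$ functions. Mollification gives $\mathcal W_B\ge W_1$. With the linear loss, the MaxGP implementation of (1) has optimal value $-\mathcal W_B^2/(2\rho)$, and the ideal value is $-W_1^2/(2\rho)$.

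A *flow* is a finite vector measure $w$ such that $G(f)=\int\langle\nabla f,dw\rangle$ for all such $f$. Its total mass is at least $W_1$. If equality holds, write $w=W_1\,\xi\,\sigma$, with $\xi$ a unit vector field and $\sigma$ a probability measure. We call $\sigma$ a *transport density*. Spreading an optimal transport plan along its segments produces one (Santambrogio, 2015, Chapter 4).

**Theorem 10** *Consider the condition*

$$\sigma(A)\le\gamma\,\big[1-(1-\hat P(A))^B\big]\quad\text{for every Borel set }A. \tag{3}$$

*(a) If a transport density satisfies (3), then $\mathcal W_B\le\sqrt\gamma\,W_1$. Moreover, every $f$ with $\|\nabla f\|_B\le1$ and $G(f)\ge(1-\alpha)W_1$ satisfies*

$$\int\|\nabla f-\xi\|^2\,d\sigma\le\gamma-1+2\alpha .$$

*(b) $\mathcal W_B=W_1$ if and only if some transport density satisfies (3) with $\gamma=1$.*

In words, MaxGP is unbiased exactly when a batch hits every set with probability at least the share of the transport that passes through that set.

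Two consequences support the conjecture of ZLYZ. First, if $d\sigma/d\hat P$ is bounded above and away from zero, then a finite batch is exactly unbiased.

Second, if $\sigma\le K\hat P$, then (3) holds with $\gamma=(1-e^{-B/K})^{-1}$. For $n$ generated and $n$ real points, one can take $K=n\ell/W_1$, where $\ell$ is the longest distance in an optimal matching. The bias then decays exponentially in $B/K$. This is consistent with the success of MaxGP in their experiment with ten images.

The conclusion fails in high dimension even for Gaussians.

**Proposition 11** *There are absolute constants $C_0,d_0$ with the following property. Let $d\ge d_0$, $\log B\le d/500$ and $a\ge C_0\sqrt{\log(Bd)}$. For $P_g=N(-ae_1,I)$ and $P_t=N(ae_1,I)$, we have $W_1=2a$ and $\mathcal W_B\ge\sqrt d/6$.*

## 5. Related Work

Milne and Nachman (2022) identify the one-sided gradient penalty with a congested transport problem. For bounded densities on a bounded convex domain, they prove that its value exceeds $W_1$ at every finite weight. The duality behind Theorem 10 is in the same spirit. MaxGP originates in Zhou et al. (2019a,b). Mallasto et al. (2019), Stanczuk et al. (2021) and Korotin et al. (2022) document the failure of several implementations empirically. Theorem 2 differs from these works in covering all penalties of Definition 1 and in having a matching upper bound.

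The closest relatives of the ball penalty are the local perturbations of Kodali et al. (2017) and the difference quotients of Terjék (2020). The guarantee here comes from using all scales around both distributions.

Hiding violations between pairs that are rarely sampled together is an idea from distribution-free monotonicity testing (Halevy and Kushilevitz, 2005). Jha and Raskhodnikova (2013) study testing and local reconstruction of Lipschitz functions on discrete domains. Access to germs is the local oracle model of Nemirovski and Yudin (1983). Overlaps of Euclidean balls are also the basis of the hashing scheme of Andoni and Indyk (2006). We are not aware of an earlier sharp trade-off between queries and approximation for Lipschitz penalties.

Spectral normalization (Miyato et al., 2018) reads the weights of the network and lies outside our model. Its expressive power is a separate question, recently addressed by Goujon (2026) and Murari et al. (2026). Methods that optimize a second network to find violations, such as the maximin solvers examined by Korotin et al. (2022), are also outside the model.

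## 6. Conclusion

Among the penalties of Definition 1, no implementation is both efficient and unbiased in high dimension. In the range of Corollary 3, the optimal distortion is $(1+o(1))D_d(BM)$, and the ball penalty attains it. Interpolation penalties have no finite worst-case guarantee for $d\ge5$, although MaxGP is exact on the pairs characterized by Theorem 10.

The optimal distortion for budgets above $2^{d/2}$ remains open. So does the effect of the ball penalty on the convergence of training.

## Appendix A. Proofs

### A.1 Two Volume Estimates

**Lemma 12** *(a) If $u$ is uniform on the unit sphere of $\mathbb R^n$, $n\ge2$, then $\mathbb P(u_1\ge t)\le\frac12(1-t^2)^{(n-1)/2}$ for $0\le t\le1$.*

*(b) If $\|x-y\|\le2\tau s$, then $\mathbb B(x,s)\cap\mathbb B(y,s)$ occupies a fraction at least $p(\tau)$ of either ball. Moreover, $p(\tau)\ge(1-\tau^2)^{(d+1)/2}/(d+1)$.*

**Proof** (a) The density of $u_1$ is proportional to $(1-a^2)^{(n-3)/2}$. In its integral over $[t,1]$, substitute $1-a^2=(1-t^2)(1-b^2)$. Since $a\ge b$, we have $da\le(1-t^2)\,db$, which gives the bound.

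(b) The intersection consists of two caps, each cut at distance $\|x-y\|/2$ from a center. Also,

$$p(\tau)=\frac{\int_\tau^1(1-a^2)^{(d-1)/2}da}{\int_0^1(1-a^2)^{(d-1)/2}da}\ge\int_\tau^1a(1-a^2)^{(d-1)/2}da=\frac{(1-\tau^2)^{(d+1)/2}}{d+1}.\qquad\blacksquare$$

### A.2 Construction of the Discriminator

Let $0<\tau\le1/\sqrt2$, $0<\epsilon\le1/4$, $\delta=2\tau r$ and $h=(1-\epsilon)r$. Take pairs with $\|x_i-y_i\|=\delta$ such that the sets $K_i=\mathbb B(x_i,r)\cup\mathbb B(y_i,r)$ are disjoint. Define

$$\zeta(z)=\operatorname{dist}(z_1,2\epsilon r\mathbb Z),\qquad u_i(z)=\min\{\zeta(z),\|z-x_i\|-h\},\qquad v_i(z)=\max\{\zeta(z),h-\|z-y_i\|\}.$$

Since $0\le\zeta\le\epsilon r$, both $u_i$ and $v_i$ equal $\zeta$ outside $K_i$. Put

$$s_i(z)=\Big\langle z-\frac{x_i+y_i}2,\frac{y_i-x_i}\delta\Big\rangle,\qquad\theta_i=\min\Big\{1,\Big(\frac12+\frac{s_i}{\epsilon\delta}\Big)_+\Big\},$$

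$$f=\zeta+\sum_i\big[(1-\theta_i)(u_i-\zeta)+\theta_i(v_i-\zeta)\big].$$

For disjoint index sets $I,J$, put

$$f_0=\zeta+\sum_{i\in I}(u_i-\zeta)+\sum_{i\in J}(v_i-\zeta),\qquad E_i=\begin{cases}K_i\cap\{s_i\ge-\epsilon\delta/2\},&i\in I,\\K_i\cap\{s_i\le\epsilon\delta/2\},&i\in J,\\K_i,&\text{otherwise.}\end{cases}$$

**Lemma 13** *We have $f(x_i)=-h$, $f(y_i)=h$, $\kappa(f)\le2/(\epsilon\tau)$ and $\kappa(f_0)\le1$. The functions $f$ and $f_0$ have the same germ at every point outside $E=\bigcup_iE_i$.*

**Proof** The values follow from $\theta_i(x_i)=0$ and $\theta_i(y_i)=1$. The functions $\zeta,u_i,v_i$ are 1-Lipschitz, and $0\le v_i-u_i\le2h$. Hence, almost everywhere,

$$\|\nabla f\|\le1+\frac{2h}{\epsilon\delta}\le\frac2{\epsilon\tau}.$$

Locally $f_0$ equals one of $\zeta,u_i,v_i$, so it is 1-Lipschitz. Finally, $f=u_i$ on $K_i\setminus E_i$ for $i\in I$, and $f=v_i$ there for $i\in J$. Outside all the $K_i$, both $f$ and $f_0$ equal $\zeta$. Thus $f=f_0$ on the complement of $E$, which is open. ∎

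### A.3 Proof of Theorem 4

Choose the pairs independently at random. Let $x_i$ be uniform on the sphere of radius $\eta$ about $c_i$. Let $y_i$ be uniform among the points of that sphere at distance $\delta$ from $x_i$. This is the rotation-invariant law on such pairs, so it is symmetric in $x_i$ and $y_i$.

The sets $K_i$ lie in the disjoint balls $\mathbb B(c_i,\eta+r)$, and we use the function $f$ of Section A.2. Points of different pairs are at distance at least $2\eta>\delta$. Hence $W_1=\delta$, and Lemma 13 gives (a).

Let $I$ and $J$ be the sets of indices of the generated and real samples received by the procedure. They intersect with probability at most $B^2/N$. Condition on disjoint $I,J$, on the samples, and on the randomness of the procedure. This fixes $f_0$, and therefore all queries of the run on $f_0$. The points that were not sampled remain random.

Fix one such query $z$. It belongs to at most one ball $\mathbb B(c_i,\eta+r)$. We show that $\mathbb P(z\in E_i)\le q$ for this index.

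*Case $i\in I$.* Put $e=(y_i-x_i)/\delta$ and $L=\|z-x_i\|$. Suppose $z\in E_i$, so that $L>0$. If $L\le r$, the inequality $s_i(z)\ge-\epsilon\delta/2$ gives

$$\Big\langle\frac{z-x_i}L,e\Big\rangle\ge\frac{(1-\epsilon)\delta}{2r}=(1-\epsilon)\tau. \tag{4}$$

If $L>r$, then $\|z-y_i\|\le r$, and the left side of (4) is at least $(L^2+\delta^2-r^2)/(2L\delta)$. This expression is nondecreasing for $L\ge r$, because $\delta^2\le2r^2$. At $L=r$ it equals $\tau$. So (4) holds in both cases.

With $n=(x_i-c_i)/\eta$, the conditional law of $e$ is

$$e=-\epsilon\tau\,n+\sqrt{1-\epsilon^2\tau^2}\;u,$$

where $u$ is uniform on the unit sphere of $n^\perp$. Thus (4) forces $u$ to have inner product at least $(1-2\epsilon)\tau$ with a fixed vector of norm at most one. By Lemma 12(a) in dimension $d-1$, this has probability at most $q$.

*Case $i\in J$.* Exchange the roles of $x_i$ and $y_i$.

*Case $i\notin I\cup J$.* If $\|z-x_i\|\le r=\epsilon\eta$, the angle between $x_i-c_i$ and $z-c_i$ is at most $\arcsin\epsilon$. By Lemma 12(a), this has probability at most $\frac12\epsilon^{d-1}$. The same bound holds for $y_i$. Finally, $\epsilon^{d-1}\le2^{-(d-2)/2}\le q$.

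Consequently, with probability at least $1-B^2/N-Bq$, the sets $I,J$ are disjoint and the run on $f_0$ never queries $E$. On this event, Lemma 13 and induction on the queries show that the two runs coincide. This probability includes the random choice of the pairs, so some fixed choice satisfies the same bound. ∎

### A.4 Proofs of Theorem 2(a), Corollary 5 and Theorem 7

A maximal $1/4$-separated subset of $\mathbb B(0,1/2)$ has at least $2^d$ points, by volume. We may therefore apply Theorem 4 inside the unit ball with $\eta=1/16$ and any $N\le2^d$. By (P1) and (P2), the resulting function satisfies

$$\mathbb E[R(f)]\le\frac{4M}{\epsilon^2\tau^2}\Big(\frac{B^2}N+Bq\Big). \tag{5}$$

**Proof [Theorem 2(a)]** Set

$$T'=512d^5T,\qquad\tau=1/D_d(T'),\qquad\epsilon=1/d,\qquad N=\lceil BT'\rceil\le T'^2\le2^d .$$

Then $(1-\tau^2)^{d/2}=1/T'$ and $1/d\le\tau^2\le1/2$. Since

$$1-(1-2/d)^2\tau^2\le(1-\tau^2)(1+4/d),$$

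we get $q\le e^2(1-\tau^2)^{(d-2)/2}\le15/T'$. As $r=1/(16d)$, inequality (5) gives

$$\mathbb E[R(f)]\le4d^3M\cdot\frac{16B}{T'}=\frac1{8d^2}=\frac{2r}d. \tag{6}$$

Hence $V_R\ge2h-2r/d=(1-2/d)\,2r=(1-2/d)\,D_d(T')\,W_1$. ∎

**Proof [Corollary 5]** Take $\epsilon=1/4$, $\tau^2=32\log(dT)/d\le1/2$ and $N=\lceil B(dT)^2\rceil\le2^d$. Then $r=1/64$, $2h=3/128$, and $\delta=\tau/32$ is the stated value of $W_1$. Also $q\le e^{-\tau^2d/16}=(dT)^{-2}$ and $4/(\epsilon\tau)^2\le2d$. So (5) gives $\mathbb E[R(f)]\le4/d$. ∎

**Proof [Theorem 7]** Use the parameters of Theorem 2(a) with $M=1$. They determine $\delta$ and $h$, and $C\delta=(1-2/d)2r$. Let $(a,b)$ attain $j(C\delta)$. Apply Theorem 4 to the procedure that, given $f$, runs $\hat\kappa$ on

$$F=\frac{a+b}2+\frac{b-a}{2h}\,f .$$

Then $F=a$ on the generated points and $F=b$ on the real points. When the two runs coincide, $\hat\kappa(F)\le|b-a|/(2h)$. Bounding the remaining event as in (6),

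$$\mathbb E[\hat\kappa(F)^2]\le\frac{(b-a)^2}{(2h)^2}\Big(1+\frac1{8d^2}\Big)\le\frac{(b-a)^2}{(C\delta)^2}.$$

So the implemented objective at $F$ is at most $j(C\delta)$.

For the ideal objective, every function $g$ satisfies $\kappa(g)\ge|g(y_i)-g(x_i)|/\delta$ for each $i$. Averaging over $i$ shows that (1) is at least $j(\delta)$. Conversely, let $(a',b')$ attain $j(\delta)$, and assign $a'$ to all generated points and $b'$ to all real points. This assignment has Lipschitz constant $|b'-a'|/\delta$. McShane's formula extends it to $\mathbb R^d$ with the same constant, so the value $j(\delta)$ is attained. ∎

### A.5 Proofs of Theorem 8, Theorem 2(b) and Corollary 3

**Proof [Theorem 8]** The penalty makes $2m+2\le B$ queries and vanishes when $\kappa(f)\le1$. Otherwise it is at most $(M/2+2)(\kappa(f)-1)\le M\kappa(f)^2$. So it has weight $M$.

The conditional expectations of the first two terms of (2), given $X=x$ and $Y=y$, are

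$$A^+(x)=\frac{M\tau}8\int_0^{2/\tau}\mathbb E\max_i\big(f(x+sU_i)-f(x)-s\big)_+\frac{ds}s,$$

$$A^-(y)=\frac{M\tau}8\int_0^{2/\tau}\mathbb E\max_i\big(f(y)-f(y+sU_i)-s\big)_+\frac{ds}s .$$

Fix distinct $x,y\in\mathbb B(0,1)$, and put $r=\|x-y\|/(2\tau)\le1/\tau$. For $s\in[r,(1+\epsilon)r]$, let $\Lambda=\mathbb B(x,s)\cap\mathbb B(y,s)$. By Lemma 12(b), some point $x+sU_i$ lies in $\Lambda$ with probability at least

$$1-(1-p(\tau))^m\ge\omega:=\tfrac12\min\{1,m\,p(\tau)\}.$$

The first such point is uniform on $\Lambda$. The same holds for the points $y+sU_i$. With $Z$ uniform on $\Lambda$, the two expected maxima therefore sum to at least

$$\omega\,\mathbb E\big[(f(Z)-f(x)-s)_++(f(y)-f(Z)-s)_+\big]\ge\omega\big(f(y)-f(x)-2(1+\epsilon)r\big)_+ .$$

Integrate over this range of $s$. The resulting coefficient is $\frac{M\tau}8\,\omega\log(1+\epsilon)$, which is at least one by the hypothesis and $\log(1+\epsilon)\ge\epsilon/2$. Hence

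$$\big[f(y)-A^-(y)\big]-\big[f(x)+A^+(x)\big]\le\frac{1+\epsilon}\tau\,\|x-y\|. \tag{7}$$

This also holds when $x=y$. Integrating (7) against an optimal transport plan gives the upper bound, since the last term of (2) is nonnegative. For two point masses, that last term alone gives $V_{R_{\rm ball}}\le W_1$. ∎

**Proof [Theorem 2(b)]** Put $T''=T/(640d^{5/2})$, $\tau=1/D_d(T'')$ and $\epsilon=1/d$. Since $3\le T''\le2^{d/2}$, we have $1/d\le\tau^2\le1/2$. Thus $32/(\epsilon\tau)\le32d^{3/2}\le M$.

Lemma 12(b) gives $p(\tau)\ge1/(4dT'')$, and $m\ge B/5$. Hence

$$Mm\,p(\tau)\ge\frac T{20dT''}=32d^{3/2},$$

and Theorem 8 applies. ∎

**Proof [Corollary 3]** The function $L\mapsto D_d(e^L)^{-2}=1-e^{-2L/d}$ is increasing and concave, and it vanishes at zero. Multiplying $L$ by $1+o(1)$ therefore multiplies its value by $1+o(1)$. The polynomial factors in Theorem 2 change $L=\log T$ only by such a factor. ∎

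### A.6 Proof of Theorem 9

Fix $\tau\le1/\sqrt2$ and $\epsilon=1/4$. For small $\Delta>0$, choose a maximal $\Delta$-separated set $\{c_i\}$ on the sphere of radius $1/2$ in $\mathbb R^{d-1}$. Its size $N$ is at least $\Delta^{2-d}$ times a positive constant depending only on $d$. Set

$$r=\Delta^2/16,\qquad\delta=2\tau r,\qquad x_i=(c_i,0),\qquad y_i=(c_i,\delta).$$

The uniform distributions on the $x_i$ and on the $y_i$ satisfy $W_1=\delta$. The sets $K_i$ are disjoint, so Section A.2 applies.

Suppose the sampled index sets $I,J$ are disjoint. Take $i\in I$, $j\in J$ and $z=(1-t)x_i+ty_j$. We claim that $z\notin E$.

Let $z'=(1-t)c_i+tc_j$ and $\ell=\|c_i-c_j\|\ge\Delta$. If $z\in K_k$, then $\|z'-c_k\|\le r$, so

$$\tfrac14-t(1-t)\ell^2=\|z'\|^2\ge\tfrac14-r .$$

By symmetry assume $t\le1/2$. Then $t\le2r/\ell^2\le1/8$ and $\|z'-c_i\|=t\ell\le\Delta/8$. Separation forces $k=i$. But $s_i(z)=(t-\frac12)\delta\le-3\delta/8<-\epsilon\delta/2$, so $z\notin E_i$. This proves the claim.

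The runs on $f$ and $f_0$ therefore coincide unless $I\cap J\ne\emptyset$. By Lemma 13,

$$\frac{V_R}{W_1}\ge\frac3{4\tau}-\frac{64MB^2}{\tau^2N\delta}=\frac3{4\tau}-O(\Delta^{d-4}).$$

Let $\Delta\to0$ and then $\tau\to0$. ∎

### A.7 Proof of Theorem 10 and Its Consequences

(a) Apply (3) to the sets $\{\|\nabla f\|^2>t\}$ and integrate over $t>0$. This gives

$$\int\|\nabla f\|^2d\sigma\le\gamma\|\nabla f\|_B^2 .$$

Also $G(f)=W_1\int\langle\nabla f,\xi\rangle\,d\sigma$. The first claim follows from the Cauchy–Schwarz inequality, and the second by expanding the square.

(b) Sufficiency follows from (a). For necessity, assume $\mathcal W_B=W_1$. The norm $\|\cdot\|_B$ is equivalent to the norm of $L^2(\hat P;\mathbb R^d)$, and $|G(f)|\le W_1\|\nabla f\|_B$. By the Hahn–Banach and Riesz theorems, there is $H\in L^2(\hat P;\mathbb R^d)$ with

$$\int\langle H,\nabla f\rangle\,d\hat P=G(f),\qquad\int\langle H,v\rangle\,d\hat P\le W_1\|v\|_B$$

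for all admissible $f$ and all $v\in L^2(\hat P;\mathbb R^d)$. Thus $H\hat P$ is a flow.

Let $\xi=H/\|H\|$, extended by a fixed unit vector where $H=0$. Taking $v=\xi$ shows that the flow has mass at most $W_1$. Hence $\sigma=\|H\|\hat P/W_1$ is a transport density. Taking $v=(1+t\mathbf 1_A)\xi$ with $t>0$ gives

$$1+t\sigma(A)\le\Big(1+(2t+t^2)\big[1-(1-\hat P(A))^B\big]\Big)^{1/2}.$$

Comparing derivatives at $t=0$ yields (3) with $\gamma=1$. ∎

For the consequences stated after the theorem, write $u=\hat P(A)$. If $c\le d\sigma/d\hat P\le K$ with $0<c<1<K$, then $\sigma(A)\le\min\{Ku,\,1-c(1-u)\}$. This bound is piecewise linear in $u$, with one breakpoint, where its value is below one. For large $B$, the concave function $1-(1-u)^B$ dominates it at the breakpoint and at both endpoints, and hence everywhere.

If only $\sigma\le K\hat P$ is known, concavity gives

$$1-(1-u)^B\ge1-e^{-Bu}\ge(1-e^{-B/K})\min\{Ku,1\}.$$

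Finally, in an optimal matching of $n$ pairs, each matched segment receives weight at most $\ell/(nW_1)$ in $\sigma$ and weight $1/n^2$ in $\hat P$. So $K=n\ell/W_1$ is admissible.

### A.8 Proof of Proposition 11

The two distributions differ by a translation of length $2a$, so $W_1=2a$. Write $z=(z_1,z')$ and $n=d-1$, and define

$$f(z)=\max\{-1,\min\{z_1,1\}\}\cdot\min\big\{(\|z'\|-0.85\sqrt n)_+,\ 0.1\sqrt n\big\}.$$

Since $\hat P$ has a density, mollification allows us to use this Lipschitz function in $\mathcal W_B$. For large $a$ and $d$, Gaussian concentration gives $G(f)\ge0.19\sqrt d$.

Almost everywhere, $\|\nabla f\|^2\le d$. Moreover, $\|\nabla f\|\le1$ outside

$$A=\{|z_1|\le1,\ \|z'\|\ge0.85\sqrt n\}.$$

Given $t$, the interpolated point has law $N((2t-1)ae_1,\ b_tI)$, where $b_t=(1-t)^2+t^2\le1$.

- If $|2t-1|\ge1/2$, the event $|z_1|\le1$ has probability at most $e^{-(a/2-1)^2/2}$.
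- Otherwise $b_t\le5/8$, and the event $\|z'\|\ge0.85\sqrt n$ has probability at most $e^{-n/400}$.

For sufficiently large $C_0$ and $d_0$, it follows that $\|\nabla f\|_B^2\le1+Bd\,\hat P(A)\le1.1$. Therefore $\mathcal W_B\ge0.19\sqrt{d/1.1}\ge\sqrt d/6$. ∎

## References

A. Andoni and P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. In *FOCS*, 2006.

M. Arjovsky, S. Chintala, and L. Bottou. Wasserstein generative adversarial networks. In *ICML*, 2017.

A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.

I. Gulrajani, F. Ahmed, M. Arjovsky, V. Dumoulin, and A. Courville. Improved training of Wasserstein GANs. In *NeurIPS*, 2017.

S. Halevy and E. Kushilevitz. A lower bound for distribution-free monotonicity testing. In *RANDOM*, 2005.

M. Jha and S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. *SIAM Journal on Computing*, 42(2), 2013.

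N. Kodali, J. Abernethy, J. Hays, and Z. Kira. On convergence and stability of GANs. arXiv:1705.07215, 2017.

A. Korotin, A. Kolesov, and E. Burnaev. Kantorovich strikes back! Wasserstein GANs are not optimal transport? In *NeurIPS*, 2022.

A. Mallasto, G. Montúfar, and A. Gerolin. How well do WGANs estimate the Wasserstein metric? arXiv:1910.03875, 2019.

T. Milne and A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. In *COLT*, 2022. arXiv:2109.00528.

T. Miyato, T. Kataoka, M. Koyama, and Y. Yoshida. Spectral normalization for generative adversarial networks. In *ICLR*, 2018.

D. Murari, T. Furuya, and C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

H. Petzka, A. Fischer, and D. Lukovnikov. On the regularization of Wasserstein GANs. In *ICLR*, 2018.

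F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

J. Stanczuk, C. Etmann, L. M. Kreusser, and C.-B. Schönlieb. Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678, 2021.

D. Terjék. Adversarial Lipschitz regularization. In *ICLR*, 2020.

C. Villani. *Optimal Transport: Old and New*. Springer, 2008.

Z. Zhou, J. Liang, Y. Song, L. Yu, H. Wang, W. Zhang, Y. Yu, and Z. Zhang. Lipschitz generative adversarial nets. In *ICML*, 2019a.

Z. Zhou, J. Shen, Y. Song, W. Zhang, and Y. Yu. Towards efficient and unbiased implementation of Lipschitz continuity in GANs. arXiv:1904.01184, 2019b.

Z. Zhou, J. Liang, Y. Yu, and Z. Zhang (ZLYZ). Understanding the effectiveness of Lipschitz regularization in the discriminator of generative adversarial nets. Manuscript.
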